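# On Approximating Multidimensional Scaling in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional scaling places $n$ objects in $\mathbb R^k$ so that their distances resemble given dissimilarities. We study the Kamada–Kawai objective, the mean squared relative error, for arbitrary dissimilarities of aspect ratio $\Delta$ and fixed $k$. The known algorithms either take time exponential in $\Delta$, or take quasi-polynomial time and return cost $\tilde O(\log\Delta)\cdot\mathrm{OPT}^{\Omega(1/k)}+\epsilon$. In this paper, we determine the best possible guarantee up to a constant factor. We give an algorithm that returns cost $O(\mathrm{OPT}\log(4/\mathrm{OPT}))+\epsilon$ in time $2^{\mathrm{poly}(1/\epsilon)}(n\Delta)^{O(k)}$. Conversely, for every $k\ge2$ and every small $\gamma$, it is NP-hard to distinguish $\mathrm{OPT}\le\gamma$ from $\mathrm{OPT}=\Omega(\gamma\log(1/\gamma))$, even when $\Delta=n^{O(1)}$. So the problem has neither an approximation scheme nor a constant factor approximation unless P = NP. If the output may use one extra dimension, our algorithm achieves $O(\mathrm{OPT})+\epsilon$.

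## 1 Introduction

Given the pairwise dissimilarities of $n$ objects, the problem of multidimensional scaling (MDS) is to represent the objects by points of a low dimensional Euclidean space, so that distances agree with dissimilarities as well as possible. A widely used measure of disagreement is the mean squared relative error, known as the Kamada–Kawai objective. We mention three settings where it arises.

**(1)** In exploratory data analysis, MDS is a classical method of nonlinear dimension reduction (Kruskal 1964). The target dimension is usually two or three. **(2)** In graph drawing, the same objective defines a standard force-directed layout (Kamada and Kawai 1989). **(3)** Dissimilarities often come from human judgments or noisy measurements. Such inputs need not satisfy the triangle inequality, even if most of their entries fit a low dimensional configuration.

The objective is not convex, and in practice it is minimized by local search. Its approximability has remained open. The known lower bound does not exclude a polynomial time approximation scheme. On the other hand, the known algorithms for small target dimension are not polynomial once the aspect ratio of the input is polynomial in $n$, which is already the case for $n$ equally spaced points on a line.

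We close this gap. For every fixed dimension $k\ge2$ and polynomially bounded aspect ratio, the best cost attainable in polynomial time is $\Theta(\mathrm{OPT}\log(1/\mathrm{OPT}))$ for small $\mathrm{OPT}$, up to an arbitrarily small additive constant, unless NP $\subseteq$ BPP. The logarithm has the same source in both bounds. A point may be determined by the other points only up to a rotation around an axis, and a field of such rotations pays a logarithmic price at each vortex.

Section 1.1 fixes the definitions, and Section 1.2 reviews earlier work and outlines our approach. Sections 2 and 3 give the algorithm, its guarantee, and its running time. Section 4 proves the matching lower bound.

### 1.1 Preliminaries

The dimension $k$ is fixed. We write $A\lesssim B$ or $A=O(B)$ if $A\le CB$ for a constant $C$ that depends only on $k$. Norms are Euclidean, $B(p,r)$ is a closed ball, and $t_+=\max\{t,0\}$. We identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}\subset\mathbb R^{k+1}$. The symbols $\operatorname{avg}_i$ and $\operatorname{avg}_{ij}$ stand for $n^{-1}\sum_i$ and $n^{-2}\sum_{i,j}$, where terms that divide by $d_{ii}$ are omitted.

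**Definition 1 (Kamada–Kawai Embedding).** The input consists of numbers $d_{ij}=d_{ji}\in[1,\Delta]$ for $1\le i\ne j\le n$, and we put $d_{ii}=0$. The cost of an embedding $x=(x_1,\dots,x_n)$ is
$$\mathrm{cost}(x)=\operatorname{avg}_{ij}\Big(\frac{|x_i-x_j|}{d_{ij}}-1\Big)^2 .$$
Its minimum over all $x_1,\dots,x_n\in\mathbb R^k$ is denoted by $\mathrm{OPT}$.

Placing all points at one position shows that $\mathrm{OPT}\le1$. A contracted pair costs at most $1$, whereas the cost of a stretched pair is unbounded. Thus a sparse set of pairs can dominate the objective.

**Definition 2 (Wasserstein Distance).** For finitely supported distributions $\mu,\mu'$ on a Euclidean space, $W(\mu,\mu')^2$ is the minimum of $\mathbb E|X-X'|^2$ over all couplings of $X\sim\mu$ and $X'\sim\mu'$.

The $U$-quantile of a real random variable $X$ is the least $r$ with $\Pr[X\le r]\ge U$. On the line, taking the $U$-quantiles of both distributions, with $U$ uniform in $(0,1)$, gives an optimal coupling.

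**Definition 3 (Observed Distance).** For $s,t\ge0$ let $\mathrm{rel}(s,t)=|s-t|/\max\{s,t\}$, with $\mathrm{rel}(0,0)=0$. For a distribution $\beta$ on $\mathbb R^k$ and $z,z'\in\mathbb R^{k+1}$, let
$$D_\beta(z,z')^2=\int \mathrm{rel}\big(|z-y|,|z'-y|\big)^2\,d\beta(y).$$

In words, $D_\beta$ measures how well observers drawn from $\beta$ can tell $z$ from $z'$ by their distances. Since $\mathrm{rel}(s,t)=1-e^{-|\ln s-\ln t|}$ for positive $s,t$, the function $\mathrm{rel}$ is a metric, and $D_\beta$ is a pseudometric bounded by $1$. We will often use
$$\mathrm{rel}(s,t)\le\Big|\frac st-1\Big|,\qquad \frac{|s^2-t^2|}{2\max\{s,t\}^2}\le\mathrm{rel}(s,t)\le\frac{|s^2-t^2|}{\max\{s,t\}^2}.\tag{1}$$

### 1.2 Existing Results and Our Approach

Semidefinite programming followed by a random projection gives cost $\mathrm{OPT}+O(1/k)$ (Bartal, Fandina, and Neiman 2019), which says little for small $k$. Demaine et al. (2021) gave the first guarantee for small $k$. They also proved NP-hardness for $k=1$ with an inverse polynomial gap. Bakshi et al. (2023) asked for algorithms that are efficient at large aspect ratio, and obtained one by rounding the Sherali–Adams hierarchy. Neither algorithm needs the triangle inequality.

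**Proposition 1 (Demaine et al. 2021; Bakshi et al. 2023).** *For fixed $k$, cost $\mathrm{OPT}+\epsilon$ can be achieved in time $n^2\exp((\Delta/\epsilon)^{O(1)})$, and cost $\tilde O(\log\Delta)\,\mathrm{OPT}^{\Omega(1/k)}+\epsilon$ in time $n^{O(1)}\exp(((\log\Delta)/\epsilon)^{O(k)})$.*

Anderson, Bakshi, and Hopkins (2026) later gave an additive approximation scheme for a different objective, which measures absolute rather than relative errors.

We first compress the unknown optimal embedding to a constant number of anchors, whose positions can be enumerated. This is exhaustive sampling in the sense of Arora, Karger, and Karpinski (1999). We show that fitting each point to the anchors already fits most points to one another. To control the few stretched pairs, we solve the earthmover linear program of metric labeling (Chekuri et al. 2005), with squared distances.

The main work is to round this program. We map each distribution to the upper half-space of $\mathbb R^{k+1}$, losing only a constant factor. We then return to $\mathbb R^k$ by two random folds, of which only the second loses a logarithm. That fold adapts the projection from a random center used by Hardt and Lin (1987).

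The lower bound rests on a discrete form of the logarithmic energy of a Ginzburg–Landau vortex (Bethuel, Brezis, and Hélein 1994; Sandier 1998; Jerrard 1999), for which we give a short proof. Winding numbers were used earlier in hardness proofs for graph coloring (Krokhin and Opršal 2019).

## 2 The Algorithm and Analysis

Fix $\epsilon\in(0,1/2]$ and write $\gamma=\mathrm{OPT}+\epsilon$ throughout this section.

**The compression.** Let $\Gamma$ be the set of points of the grid $(\epsilon/k)\mathbb Z^k$ with norm at most $4n\Delta$. Draw independent uniform indices $j_1,\dots,j_s$, where $s$ is a sufficiently large constant times $k\epsilon^{-2}\log(k/\epsilon)$.

Call an integer *short* if its absolute value is at most $4kn\Delta/\epsilon$ and only its leading $\lceil\log_2(2s/\epsilon)\rceil$ binary digits may be nonzero. A *candidate* is a tuple of anchors $(c_1,\dots,c_s)$ with $c_1=0$ such that, along every edge $ll'$ of some tree on $\{1,\dots,s\}$, the vector $c_l-c_{l'}$ is $\epsilon/k$ times a vector of short integers.

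Given a candidate, let $\beta$ be the empirical distribution of its anchors, and let
$$F_i(y)=\frac1s\sum_{l=1}^s\mathrm{rel}\big(|y-c_l|,d_{ij_l}\big)^2 .$$
We minimize the following over distributions $\mu_1,\dots,\mu_n$ on $\Gamma$:
$$\operatorname{avg}_i\int F_i\,d\mu_i+\operatorname{avg}_{ij}\Big(\frac{W(\mu_i,\mu_j)^2}{d_{ij}^2}-4\Big)_+ .\tag{2}$$
With a coupling and a slack variable for each pair, this is a linear program.

**Lemma 1.** *With probability at least $0.9$, there are a candidate and an embedding $x$ in $\mathbb R^k$, with empirical distribution $\pi$, such that:*

*(a) $\mathrm{cost}(x)\lesssim\gamma$.*

*(b) $|D_\beta(z,z')^2-D_\pi(z,z')^2|\lesssim\epsilon$ for all $z,z'\in\mathbb R^{k+1}$.*

*(c) Every solution of (2) within $\epsilon$ of optimal has value $O(\gamma)$ and satisfies $\operatorname{avg}_i\int D_\beta(y,x_i)^2d\mu_i(y)\lesssim\gamma$.*

*Proof.* An optimal embedding has cost at most $1$, so its diameter is at most $(n+1)\Delta$. Round it to the grid to obtain $x^0$. Each point moves by at most $\epsilon/2$, and hence $\mathrm{cost}(x^0)\lesssim\gamma$. By Markov's inequality, with probability at least $0.95$ the average cost of the $ns$ pairs $(i,j_l)$ is also $O(\gamma)$.

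Consider the sets $\{y\in\mathbb R^k: a|y|^2+\langle b,y\rangle+c>0\}$. They have VC dimension at most $k+2$. By the theorem of Vapnik and Chervonenkis (1971), with probability at least $0.95$ every such set contains the same fraction of the sample as of $x^0$, up to $\epsilon$. For $0<\tau<1$, the set $\{y:\mathrm{rel}(|z-y|,|z'-y|)>\tau\}$ is a disjoint union of two such sets. Integrating over $\tau$ gives (b) for $x^0$ and its sample.

Translate so that $x^0_{j_1}=0$, and take a minimum spanning tree of the sampled points. Truncate the grid coordinates of each edge vector to short integers. This changes the vector by at most $\epsilon/s$ times its length. Summing the new vectors from the root gives a candidate $(c_l)$.

No edge on the tree path between two points is longer than their distance. So the map $x^0_{j_l}\mapsto c_l-x^0_{j_l}$ is $\epsilon$-Lipschitz. By the theorem of Kirszbraun (1934), it extends to an $\epsilon$-Lipschitz map $\mathbb R^{k+1}\to\mathbb R^k$. Adding the identity gives a bijection $\Phi$ of $\mathbb R^{k+1}$ that maps $\mathbb R^k$ into itself and changes all distances by factors in $[1-\epsilon,1+\epsilon]$. Put $x_i=\Phi(x_i^0)$. Then $x_{j_l}=c_l$, and (b) follows.

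Let $\hat x_i\in\Gamma$ be a grid point nearest to $x_i$, so that $\hat x_{j_l}=c_l$ too. Passing from $x^0$ to $x$ or to $\hat x$ changes a ratio $t=|x^0_i-x^0_j|/d_{ij}$ by at most $\epsilon t+\epsilon$. The new cost of the pair is therefore $O((t-1)^2+\epsilon^2)$. This proves (a). By (1), it also shows that $\operatorname{avg}_iF_i(x_i)$ and $\operatorname{avg}_iF_i(\hat x_i)$ are $O(\gamma)$.

Since $(t^2-4)_+\le2(t-1)^2$, the point masses at the $\hat x_i$ have value $O(\gamma)$ in (2). Finally, $D_\beta(y,x_i)^2\le2F_i(y)+2F_i(x_i)$, which gives (c). ∎

The next lemma says that if each point can be moved separately without being noticed by the others, then all of them can be moved at once.

**Lemma 2.** *Let $x_1,\dots,x_n\in\mathbb R^k$ have empirical distribution $\pi$, and let $z_1,\dots,z_n\in\mathbb R^{k+1}$. Then*
$$\operatorname{avg}_{ij}\mathrm{rel}\big(|z_i-z_j|,|x_i-x_j|\big)^2\lesssim\operatorname{avg}_iD_\pi(z_i,x_i)^2 .$$

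*Proof.* Put $u_i=z_i-x_i$ and $\eta_{ij}=\mathrm{rel}(|z_i-x_j|,|x_i-x_j|)$. The right side is $\operatorname{avg}_{ij}\eta_{ij}^2$. Define
$$e_{ij}=|z_i-x_j|^2-|x_i-x_j|^2,\qquad A_{ij}=|x_i-x_j|^2+|u_i|^2+|u_j|^2 .$$
By (1), $|e_{ij}|\le4\eta_{ij}A_{ij}$. The entry $e_{ij}$ is affine in $x_j$, so the matrix $(e_{ij})$ has rank at most $k+1$. Its diagonal entries are $|u_i|^2$.

The squared trace of a matrix is at most its rank times its squared Frobenius norm. Applied to $(\sqrt{\phi_i\phi_j}\,e_{ij})$, for any weights $\phi_i\ge0$, this gives
$$\sum_{i,j}\phi_i\phi_j|u_i|^2|u_j|^2\le(k+1)\sum_{i,j}\phi_i\phi_je_{ij}^2 .\tag{3}$$
Restrict to the indices with $u_i\ne0$, and take $\phi_i=\exp(-t|u_i|^2-2t|x_i-p|^2)$ for $t>0$ and $p\in\mathbb R^k$. Then $\int\phi_i\phi_j\,dp$ equals $e^{-tA_{ij}}$ times a positive factor depending only on $t$. Also $\int_0^\infty te^{-tA}dt=A^{-2}$. Integrating (3) therefore yields
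$$\sum_{i,j}\frac{|u_i|^2|u_j|^2}{A_{ij}^2}\le16(k+1)\sum_{i,j}\eta_{ij}^2 .\tag{4}$$

A pair with $\max\{\eta_{ij},\eta_{ji}\}>1/2$ contributes at most $4(\eta_{ij}^2+\eta_{ji}^2)$ to the left side of the lemma. Any other pair has $|u_i|,|u_j|\le3|x_i-x_j|$, so $A_{ij}\le19|x_i-x_j|^2$. It contributes $0$ if $x_i=x_j$. Otherwise we use
$$|z_i-z_j|^2-|x_i-x_j|^2=e_{ij}+e_{ji}-2\langle u_i,u_j\rangle$$
and (1) to bound its relative error by $O(\eta_{ij}+\eta_{ji}+|u_i||u_j|/A_{ij})$. Now apply (4). ∎

**The rounding.** Fix $\beta$ and write $D=D_\beta$. Fix also $\alpha\in(0,1/2]$ and put $\Lambda=\log_2(1/\alpha)$. We construct a random map $R$ from finitely supported distributions on $\mathbb R^k$ to points of $\mathbb R^k$ with three properties.

- **(R1)** $\mathbb E|R(\mu)-R(\mu')|^2\lesssim\Lambda\,W(\mu,\mu')^2$.
- **(R2)** $\mathbb E\,D(R(\mu),x)^2\lesssim\Lambda\big(\int D(y,x)^2d\mu(y)+\alpha\big)$ for every $x\in\mathbb R^k$.
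- **(R3)** If $\mu(B(p,r))\ge0.98$, then $|R(\mu)-p|\lesssim r$ always.

The construction passes through points $z=(m,\sigma)\in\mathbb R^k\times[0,\infty)$. When $\sigma>0$, we write an affine function on $\mathbb R^k$ as
$$f(y)=\sigma\langle a,y-m\rangle+b\sigma^2 .$$
We call $(a,b)\in\mathbb R^{k+1}$ its *coordinates at $z$*, and let $\|f\|_z$ be their norm. Note that $|f(y)|\le|z-y|^2\|f\|_z$. Define the quadratic form
$$N_z(f)=\int\frac{f(y)^2}{|z-y|^4}\,d\beta(y)+\alpha\|f\|_z^2 .$$
Let $M_z$ be its matrix in these coordinates, with eigenvalues $\alpha\le\lambda_1(z)\le\lambda_2(z)\le\cdots$. A small value of $N_z(f)$ means that, seen from $z$, the anchors lie near the hyperplane $f=0$.

For a small absolute constant $\kappa\in(0,1)$, fixed in Lemma 3, let
$$\lambda^\circ(z)=\min\{N_z(f):\|f\|_z=1,\ |a|\ge\kappa\}.$$
This minimum is over hyperplanes within distance $O(\sigma)$ of $m$. If $\sigma=0$, we set $\lambda^\circ(z)=\lambda_2(z)=0$.

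**Claim 1.** *Suppose $\sigma>0$ and $|\tilde z-z|=\delta\sigma$, where $\delta$ is below a small constant $\delta_0$. Then the change of coordinates from $z$ to $\tilde z$ is $I+O(\delta)$ in operator norm. Moreover, $N_{\tilde z}(f)=(1\pm O(\delta))N_z(f)$ for all $f$, and $\lambda_l(\tilde z)=(1\pm O(\delta))\lambda_l(z)$.*

Indeed, $\tilde a=a\sigma/\tilde\sigma$ and $\tilde b=(b\sigma^2+\sigma\langle a,\tilde m-m\rangle)/\tilde\sigma^2$. Since $|z-y|\ge\sigma$, we have $|\tilde z-y|=(1\pm\delta)|z-y|$. The last assertion follows from the min–max principle.

The first stage replaces $\mu$ by a robust mean and standard deviation. Let $X,X'\sim\mu$ be independent. Draw $U$ uniformly from $[0.8,0.9]$, and let $\rho$ be the $U$-quantile of $|X-X'|$. Since $\Pr[|X-X'|\le\rho]\ge0.8$, some point $q$ has $\mu(B(q,\rho))\ge0.8$.

If $\rho=0$, set $Z(\mu)=(q,0)$. Otherwise let
$$w(u)=\Big(\mathbb E\,\varphi\big(|u-X|/\rho\big)-\tfrac12\Big)_+,\qquad\varphi(t)=\min\{1,(5-t)_+\},$$
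and let $\nu$ be the distribution proportional to $w^2\mu$. Set $Z(\mu)=(m,\sigma)$, where $m$ is the mean of $\nu$ and $\sigma^2=\int|u-m|^2d\nu(u)$.

We have $w\le1/2$ everywhere, $w\ge0.3$ on $B(q,3\rho)$, and $w=0$ outside $B(q,6\rho)$. Consequently,
$$\nu\le4\mu,\qquad\nu\ge\mu/3\ \text{ on }B(q,3\rho),\qquad\nu(B(q,\rho))\ge1/2 .\tag{5}$$
Also $|Z(\mu)-y|^2=\int|u-y|^2d\nu(u)$ for all $y\in\mathbb R^k$. In particular, $|Z(\mu)-q|\le6\rho$.

**Lemma 3.** *The map $Z$ satisfies (R3), and (R1) with $\Lambda=1$. If $\kappa$ is small enough, then for every $x\in\mathbb R^k$, with $V=\int D(y,x)^2d\mu(y)$,*
$$\mathbb E\big[D(Z(\mu),x)^2+\lambda^\circ(Z(\mu))\big]\lesssim V+\alpha .$$

*Proof.* For two distributions $\mu,\mu'$, the laws of $|X-X'|$ are at Wasserstein distance at most $2W(\mu,\mu')$. So their quantiles satisfy $\mathbb E|\rho-\rho'|^2\le40W(\mu,\mu')^2$, and (R1) follows from Lemma 7 in the Appendix. If $\mu(B(p,r))\ge0.98$, then $\rho\le2r$ and $B(q,\rho)$ meets $B(p,r)$. This gives (R3).

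For each value $r$ of $|X-X'|$, let $h(r)$ be the minimum of $D(u,x)^2+D(u',x)^2$ over support points $u,u'$ at distance $r$. The law of $\rho$ is at most ten times the law of $|X-X'|$, so $\mathbb Eh(\rho)\le20V$. We now fix $\rho$, put $z=Z(\mu)$ and $\bar V=V+h(\rho)$, and prove
$$D(z,x)^2\lesssim V,\qquad\lambda^\circ(z)\lesssim\bar V+\alpha .\tag{6}$$
This is clear if $\rho=0$, since then $q$ has mass at least $0.8$. Let $\rho>0$. From $\Pr[|X-X'|\ge\rho]\ge0.1$ we obtain
$$\Pr[|X-y|\ge\rho/2]\ge0.05\quad\text{for every }y .\tag{7}$$

By (5) and Chebyshev's inequality, $B(q,\rho)\cap B(m,2\sigma)$ has $\nu$-mass at least $1/4$. It therefore contains a point $p$ with $D(p,x)^2\lesssim V$, and then $\mathbb E D(X,p)^2\lesssim V$.

Let $Y=\{y:|y-p|<\rho/4\}$. For $y\in Y$, (7) shows that $\mathrm{rel}(|X-y|,|p-y|)\ge1/2$ with probability at least $0.05$. Hence $\beta(Y)\lesssim V$.

For $y\notin Y$ and $u$ in the support of $\nu$, we have $|u-y|\le|p-y|+7\rho\le29|p-y|$. The triangle inequality in $L^2(\nu)$ gives
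$$\Big(\frac{|z-y|}{|p-y|}-1\Big)^2\le29^2\int\mathrm{rel}\big(|u-y|,|p-y|\big)^2d\nu(u).$$
Integrating over $y\notin Y$ and adding $\beta(Y)$ shows $D(z,p)^2\lesssim V$. This proves the first part of (6).

For the second part we may assume $\sigma>0$. Let
$$Q(f)=\int\frac{f(y)^2}{(|y-p|+\rho)^4}\,d\beta(y).$$
For $y\notin Y$ we have $|y-p|+\rho\le5|y-p|\le15|z-y|$. Thus
$$N_z(f)\lesssim Q(f)+(V+\alpha)\|f\|_z^2 .\tag{8}$$
For $u\in\mathbb R^k$, consider the affine function $f_u(y)=|u-y|^2-|p-y|^2$. By (1),
$$Q(f_u)\le4\big(1+|u-p|/\rho\big)^4D(u,p)^2 .\tag{9}$$

The points with $|u-p|\ge\sigma/2$ contribute at least $3\sigma^2/4$ to $\int|u-p|^2d\nu(u)$. Hence there is a point $u$, at distance $r\in[\sigma/2,7\rho]$ from $p$, with $D(u,p)^2\lesssim Vr^2/\sigma^2$. It now suffices to find an affine $f$ with
$$|\nabla f|\gtrsim r,\qquad|f(p)|\lesssim\sigma|\nabla f|,\qquad Q(f)\lesssim\bar Vr^2/\sigma^2 .\tag{10}$$
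Indeed, as $|p-m|\le2\sigma$, its coordinates then satisfy $|b|\lesssim|a|$, which fixes $\kappa$. They also satisfy $|a|\gtrsim r/\sigma$, so (8) gives $N_z(f)\lesssim(\bar V+\alpha)\|f\|_z^2$.

If $\sigma\ge\rho/100$, then $f=f_u$ satisfies (10), because $|\nabla f_u|=2r$ and $f_u(p)=r^2$.

Suppose $\sigma<\rho/100$. The second moment of $\nu$ about $p$ is at most $5\sigma^2$. So (5) gives $\Pr[\rho/2\le|X-p|\le2\rho]\le60\sigma^2/\rho^2<0.01$. By (7), $\Pr[|X-p|>2\rho]\ge0.04$. Hence some $v_1$ has $|v_1-p|>2\rho$ and $D(v_1,p)^2\lesssim V$.

The two points that attain $h(\rho)$ are at distance exactly $\rho$. They cannot both lie in the union of the open balls of radius $\rho/2$ around $p$ and $v_1$. Let $v_2$ be one that lies outside. Since $|v_1-v_2|\ge\rho/2$, some $v\in\{v_1,v_2\}$ has $|v-u|\ge\rho/4$. Writing $r'=|v-p|$, we have
$$D(v,p)^2\lesssim\bar V,\qquad\rho/2\le r'\le29|v-u| .$$
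Take $f=f_u-(r/r')^2f_v$. Then $f(p)=0$ and $|\nabla f|=2r|u-v|/r'\ge2r/29$. By (9),
$$Q(f)\lesssim Vr^2/\sigma^2+(r/r'+r/\rho)^4\,\bar V\lesssim\bar Vr^2/\sigma^2 .$$
This proves (10). ∎

The second stage rotates $z$ toward $\mathbb R^k$ around a nearby hyperplane. Draw a standard Gaussian vector $g\in\mathbb R^k$. For $\sigma>0$, let $\omega=(a,b)$ be the unit vector in the direction of $M_z^{-1}(g,0)$. Put
$$\lambda_*(z)=\min_{\nabla f\ne0}\frac{\sigma^2N_z(f)}{|\nabla f|^2},\qquad\chi=\psi(|a|)\,\psi\Big(\sqrt{\lambda_1(z)/\lambda_*(z)}\Big),$$
where $\psi$ is $0$ on $[0,\kappa/4]$, is $1$ on $[\kappa/2,1]$, and is linear in between. Note that $\lambda_1\le\lambda_*\le\lambda^\circ/\kappa^2$.

If $\sigma=0$ or $\chi=0$, let $T_1(z)=z$. Otherwise write $(|a|,b)=(\sin\theta,\cos\theta)$ with $0<\theta<\pi$, put $\theta'=(1-\chi)\theta$, and let
$$T_1(z)=z+\frac{\sigma}{\sin\theta}\Big((\cos\theta'-\cos\theta)\frac a{|a|},\ \sin\theta'-\sin\theta\Big).\tag{11}$$
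If $f_\omega$ is the affine function with coordinates $\omega$, then (11) rotates $z$ around the flat $\{y\in\mathbb R^k:f_\omega(y)=0\}$, along a circle of radius $\sigma/\sin\theta$. It lands in $\mathbb R^k$ when $\chi=1$.

**Lemma 4.** *For all $z,\tilde z$ in the upper half-space, $|T_1(z)-z|\lesssim\sigma$, and*
$$\mathbb E|T_1(z)-T_1(\tilde z)|^2\lesssim|z-\tilde z|^2,\qquad\mathbb E\big[D(T_1(z),z)^2+\lambda_2(T_1(z))\big]\lesssim\lambda^\circ(z).$$

*Proof.* The displacement in (11) is $\sigma$ times a bounded Lipschitz function of $\omega$ and $\sqrt{\lambda_1/\lambda_*}$, because it vanishes for $|a|\le\kappa/4$. This gives the first bound. It also gives the second when $|z-\tilde z|\ge\delta_0\sigma$. From now on let $\sigma>0$.

Let $S$ be the upper left $k\times k$ block of $M_z^{-1}$, with eigenvalues $s_1\ge\dots\ge s_k$. Then $s_1=1/\lambda_*$, and in an eigenbasis of $S$,
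$$N_z(f_\omega)\le\frac{\langle g,Sg\rangle}{|Sg|^2}\le\frac1{s_1}+\sum_{l\ge2}\frac{s_lg_l^2}{s_1^2g_1^2+s_l^2g_l^2}.$$
Integration over the angle of $(g_1,g_l)$ shows that the $l$-th summand has mean $1/(s_1+s_l)$. Hence
$$\mathbb EN_z(f_\omega)\le k\lambda_*(z)\lesssim\lambda^\circ(z).\tag{12}$$

Let $|z-\tilde z|=\delta\sigma$ with $\delta<\delta_0$. By Claim 1, the ratio $\lambda_1/\lambda_*$ changes by a factor $1\pm O(\delta)$. If its square root is at most $\kappa/4$ at both points, then $T_1$ fixes both. So assume $\lambda_*(z)\lesssim\lambda_1(z)$.

Up to a positive factor, $f_\omega$ is the function $f$ with $N_z(f,f')=\langle g,\nabla f'\rangle$ for all affine $f'$. The right side of this equation does not depend on $z$. So if $\tilde f$ is the corresponding function at $\tilde z$, Claim 1 gives
$$N_{\tilde z}(f-\tilde f)=(N_{\tilde z}-N_z)(f,f-\tilde f)\lesssim\delta\sqrt{N_z(f)\,N_z(f-\tilde f)} .$$
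Therefore $\|f-\tilde f\|_z^2\lesssim\delta^2N_z(f)/\lambda_1(z)$. After normalizing and changing coordinates,
$$|\omega-\tilde\omega|^2\lesssim\delta^2\big(1+N_z(f_\omega)/\lambda_1(z)\big).$$
By (12), this has mean $O(\delta^2)$, which proves the second bound.

Put $z'=T_1(z)$. If $\chi>0$, then for all $y\in\mathbb R^k$,
$$|z'-y|^2-|z-y|^2=-\frac{2(\cos\theta'-\cos\theta)}{\sin^2\theta}f_\omega(y).$$
Thus $D(z',z)^2\lesssim N_z(f_\omega)$ by (1). In view of (12), it remains to show that $\lambda_2(z')\lesssim N_z(f_\omega)+\lambda^\circ(z)$. This is trivial if $\chi=1$.

If $\chi<1$, then either $\omega$ has $|a|<\kappa/2$, or a bottom unit eigenvector of $M_z$ has $|a|\le\sqrt{\lambda_1/\lambda_*}<\kappa/2$. In both cases we have a unit vector with $|a|<\kappa/2$ on which the form is at most $N_z(f_\omega)$. It is at distance at least $\kappa/2$ from the minimizer defining $\lambda^\circ(z)$, and from its negative. The min–max principle, applied to the plane spanned by the two vectors, gives
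$$\lambda_2(z)\lesssim N_z(f_\omega)+\lambda^\circ(z).$$
This settles the case $\chi=0$.

For $0<\chi<1$, let $Y=\{y:|y-z'|<\sigma/2\}$. Every $y\in Y$ is at distance at least $\sigma/2$ from the flat $f_\omega=0$. So $|f_\omega(y)|\gtrsim\sigma^2\gtrsim|z-y|^2$ on $Y$, and $\beta(Y)\lesssim N_z(f_\omega)$. Outside $Y$ we have $|z-y|\lesssim|z'-y|$. Hence every affine $f$ satisfies
$$N_{z'}(f)\lesssim N_z(f)+N_z(f_\omega)\|f\|_{z'}^2 .$$
Since $|z'-z|\lesssim\sigma$, we also have $\|f\|_z\lesssim\|f\|_{z'}$. The min–max principle now gives $\lambda_2(z')\lesssim\lambda_2(z)+N_z(f_\omega)$. ∎

The third stage handles the points that are still above $\mathbb R^k$. Let $e$ be the last basis vector of $\mathbb R^{k+1}$, and draw $\xi$ uniformly from the ball of radius $1/2$ in $\mathbb R^{k+1}$. If $\sigma=0$, let $T_2(z)=m$. Otherwise let
$$K_z=\lambda_2(z)\big(M_z+\lambda_2(z)I\big)^{-1},\qquad v=(a,b)=K_z(e+\xi),\qquad T_2(z)=m+\frac{\sigma a}{\max\{|v|,\alpha\}+b}.$$

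**Lemma 5.** *For all $z,\tilde z$ in the upper half-space, $|T_2(z)-z|\le3\sigma$, and*
$$\mathbb E|T_2(z)-T_2(\tilde z)|^2\lesssim\Lambda|z-\tilde z|^2,\qquad\mathbb E\,D(T_2(z),z)^2\lesssim\Lambda\lambda_2(z).$$

*Proof.* Since $K_z$ is positive definite, $\langle v,e+\xi\rangle\ge0$, and so $b\ge-|v|/2$. On this cone, the function $P(v)=a/(\max\{|v|,\alpha\}+b)$ satisfies
$$|P(v)|\le2,\qquad|P(v)-P(\tilde v)|\le\frac{10\,|v-\tilde v|}{\max\{|v|,\alpha\}} .\tag{13}$$
This gives the first bound, and the second when $|z-\tilde z|\ge\delta_0\sigma$.

Let $\sigma>0$. Two eigenvalues of $K_z$ are at least $1/2$, and the projection of $\xi$ to any plane has bounded density. So $\Pr[|v|\le t]\lesssim t^2$, and therefore
$$\mathbb E\max\{|v|,\alpha\}^{-2}\lesssim\Lambda .\tag{14}$$

Let $|z-\tilde z|=\delta\sigma$ with $\delta<\delta_0$. The matrix $K_z^{-1}$ represents the form $N_z/\lambda_2(z)+\|\cdot\|_z^2$. By Claim 1, this form changes by a factor $1\pm O(\delta)$, and the coordinates change by $I+O(\delta)$. As $\|K_z\|\le1$, we get $\|K_z-K_{\tilde z}\|\lesssim\delta$. The second bound follows from (13) and (14).

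If $|v|\ge\alpha$, let $f$ have coordinates $v/|v|$. A direct expansion gives
$$|T_2(z)-y|^2-|z-y|^2=-\frac{2f(y)}{1+b/|v|}.$$
Since $K_zM_zK_z\preceq(\lambda_2(z)/4)I$, we obtain $D(T_2(z),z)^2\le16N_z(f)\le16\lambda_2(z)/|v|^2$. The event $|v|<\alpha$ has probability $O(\alpha^2)=O(\lambda_2(z))$. Now apply (14). ∎

Define $R=T_2\circ T_1\circ Z$, with independent $U$, $g$, and $\xi$. Applying Lemmas 5, 4, and 3 in turn, each conditionally on the earlier stages, gives (R1) and (R2). Property (R3) holds for $Z$, and the last two stages move a point by at most a constant times its height. So it holds for $R$.

**Theorem 1.** *Take the candidate and a solution $(\mu_i)$ from Lemma 1, and let $\alpha\in[\gamma/4,\gamma]$ with $\alpha\le1/2$. Put $z_i=R(\mu_i)$, using the same random map for all $i$. Then*
$$\mathbb E\,\mathrm{cost}(z)\lesssim\gamma\log(4/\gamma).$$
*If the output may lie in $\mathbb R^{k+1}$, or if $k=1$, there is a rounding with $\mathbb E\,\mathrm{cost}(z)\lesssim\gamma$.*

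*Proof.* By (R2) and Lemma 1(b,c), $\mathbb E\operatorname{avg}_iD_\pi(z_i,x_i)^2\lesssim\Lambda\gamma$. Lemma 2, Lemma 1(a), and the triangle inequality for $\mathrm{rel}$ give
$$\mathbb E\operatorname{avg}_{ij}\mathrm{rel}\big(|z_i-z_j|,d_{ij}\big)^2\lesssim\Lambda\gamma .\tag{15}$$
The same argument applies to independent samples $X_i\sim\mu_i$ in place of the $z_i$, and gives the bound $O(\gamma)$. Call a pair $i\ne j$ *bad* if $\Pr[|X_i-X_j|>2d_{ij}]>0.01$. It follows that only an $O(\gamma)$ fraction of the pairs are bad.

For a bad pair, (R1) bounds the expected cost by a constant times
$$\Lambda\Big(1+\big(W(\mu_i,\mu_j)^2/d_{ij}^2-4\big)_+\Big).$$
By Lemma 1(c), the bad pairs contribute $O(\Lambda\gamma)$ in total.

For any other pair, averaging gives a point $p$ with $\mu_i(B(p,2d_{ij}))\ge0.99$. Averaging over this ball gives a point $p'$ in it with $\mu_j(B(p',2d_{ij}))\ge0.98$. By (R3), $|z_i-z_j|\lesssim d_{ij}$ always. So the cost of the pair is $O(\mathrm{rel}(|z_i-z_j|,d_{ij})^2)$, and (15) completes the first assertion.

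The argument used only (R1)–(R3), and it allows outputs in $\mathbb R^{k+1}$. The map $Z$ has these properties with $\Lambda=1$, by Lemma 3. For $k=1$, so does the map that returns the $U$-quantile of $\mu$, with $U$ uniform in $[1/4,3/4]$. ∎

We know neither the right candidate nor $\mathrm{OPT}$, so Algorithm 1 tries all choices.

> **Algorithm 1: Kamada–Kawai Embedding**
>
> **Input:** dissimilarities $d_{ij}\in[1,\Delta]$, a dimension $k$, and $\epsilon\in(0,1/2]$.
>
> **Output:** points $z_1,\dots,z_n\in\mathbb R^k$.
>
> 1. Sample $j_1,\dots,j_s$ and list all candidates.
> 2. For each candidate, solve (2) within additive error $\epsilon$.
> 3. For each solution and each power of two $\alpha\in[\epsilon/2,1/2]$, draw $U,g,\xi$ and compute $z_i=R(\mu_i)$ for all $i$.
> 4. Return the embedding of least cost.

## 3 The Time Complexity

We consider the steps of Algorithm 1 in order. Real arithmetic, elementary functions, random sampling, and eigenvalue computations in dimension $k+1$ are counted at unit cost.

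**Step 1.** Put $H=4kn\Delta/\epsilon$. There are at most $s^s$ trees and $O((s/\epsilon)\ln H)$ short integers. A candidate is specified by a tree and at most $ks$ short integers. Since $(\ln H)^{ks}\le(ks)!\,H$, there are at most $2^{\mathrm{poly}(k/\epsilon)}n\Delta$ candidates.

**Step 2.** The program has $O(n^2|\Gamma|^2)$ variables and constraints, where $|\Gamma|=(n\Delta/\epsilon)^{O(k)}$. Rounding the coefficients in (2) to $O(\log H)$ bits changes the objective by at most $\epsilon/2$. So it can be solved to the required accuracy in polynomial time.

**Steps 3 and 4.** Computing $Z(\mu_i)$ requires sorting at most $|\Gamma|^2$ distances. Each of $T_1$ and $T_2$ takes $O(s)$ time per point, and evaluating a cost takes $O(n^2)$ time.

The function $t\log(4/t)$ is subadditive. We combine this fact with Theorem 1 and Markov's inequality, and run the algorithm with a small constant times $\epsilon^2$ in place of $\epsilon$.

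**Theorem 2.** *For fixed $k$, in time $2^{\mathrm{poly}(1/\epsilon)}(n\Delta)^{O(k)}$ and with probability at least $2/3$, one can find an embedding into $\mathbb R^k$ of cost*
$$O\big(\mathrm{OPT}\log(4/\mathrm{OPT})\big)+\epsilon .$$
*In the same time one can achieve $O(\mathrm{OPT})+\epsilon$ in $\mathbb R^{k+1}$, and in $\mathbb R^k$ itself if $k=1$.*

Compared with the second bound of Proposition 1, the exponent of $\mathrm{OPT}$ rises to $1$, the factor $\log\Delta$ disappears from the cost, and the time becomes polynomial in $\Delta$.

## 4 The Lower Bound

Let $L$ be a power of two, and consider the grid graph on $\{0,\dots,L\}^2$. We call its vertices *positions*. The edges of its outer cycle are *boundary edges*, and the others are *inner edges*. For a map $u$ from positions to $\mathbb C$, define
$$\mathcal E(u)=\sum_{\text{inner }vv'}|u_v-u_{v'}|^2+L\sum_{\text{boundary }vv'}|u_v-u_{v'}|^2 .$$
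Assign angles $\theta_{vv'}=-\theta_{v'v}\in[-\pi,\pi]$ congruent to $\arg u_{v'}-\arg u_v$ modulo $2\pi$. The *winding number* of a closed walk is the sum of its angles divided by $2\pi$. It is an integer.

**Lemma 6.** *If $|u_v|\ge1/2$ at all positions and the outer cycle has nonzero winding number, then $\mathcal E(u)\gtrsim\log L$.*

*Proof.* Fix $r\in\{1,2,4,\dots,L\}$ and $t\in\{0,\dots,r-1\}$. Cut the grid along the horizontal and vertical lines whose coordinate is $t$ modulo $r$. The winding numbers of the resulting rectangles add up to that of the outer cycle, so one of them is nonzero. That rectangle has at most $4r$ edges on its perimeter. Hence the sum of $(|\theta|-1/r)_+$ over these edges is at least $2\pi-4>2$.

An inner edge lies on a cutting line for only one $t$. Averaging over $t$ gives
$$\frac1r\sum_{\text{inner}}(|\theta|-1/r)_++\sum_{\text{boundary}}(|\theta|-1/r)_+\ge2 .$$
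Now sum over $r$, using $\sum_rr^{-1}(|\theta|-1/r)_+\le2\theta^2$ and $(|\theta|-1/r)_+\le r\theta^2/4$. We get
$$2\sum_{\text{inner}}\theta^2+\frac L2\sum_{\text{boundary}}\theta^2\ge2\log_2L .$$
Finally, $|\theta_{vv'}|\le\pi|u_v-u_{v'}|$, because both moduli are at least $1/2$. ∎

**Theorem 3.** *For every $k\ge2$ there is $c>0$ such that the following holds for every sufficiently small constant $\gamma>0$. It is NP-hard to distinguish $\mathrm{OPT}\le\gamma$ from $\mathrm{OPT}\ge c\gamma\log(1/\gamma)$, on instances with $\Delta=n^{O(1)}$.*

*Proof.* We use the theorem of Håstad (2001). For every constant $\eta>0$, given $N$ equations $y_i+y_j+y_l\equiv b\pmod2$, it is NP-hard to distinguish the case that some assignment satisfies at least a $1-\eta$ fraction from the case that none satisfies more than a $1/2+\eta$ fraction. Take a large power of two $L$, and put $\eta=1/L$ and $\ell=L/2$.

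We first build an instance whose vertices have masses $m_v$ summing to $1$, and whose cost is
$$\sum_{v\ne v'}m_vm_{v'}\big(|x_v-x_{v'}|/d_{vv'}-1\big)^2 .$$

*The vertices.* Write $\mathbb R^k=\mathbb R^{k-2}\times\mathbb C$, and let $\mathcal C$ be the unit circle of the second factor. There are $k-1$ *axis vertices*, whose intended locations are the origin and the basis vectors of $\mathbb R^{k-2}$. There are $\ell$ *ring vertices*, whose intended locations are the $\ell$-th roots of unity on $\mathcal C$. They form a loop based at the ring vertex $o$ with location $1$.

All remaining vertices are *free*. For each variable that occurs, and for each equation, create a loop of length $\ell$ through $o$ and $\ell-1$ new vertices. For each equation, also create a copy of the grid, with new vertices at the positions off the outer cycle. Identify its outer cycle, of length $8\ell$, with the concatenation of the following closed walks:

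- the loops of its three variables;
- its own loop, twice;
- the ring loop, $b$ times;
- $3-b$ walks of length $\ell$ that stay at $o$.

Each ring vertex has mass $L^{-4}$. A free vertex has mass $L^{-9}/(N(L+1)^2)$ for each grid position it occupies, so the total free mass is at most $L^{-9}$. The axis vertices share the remaining mass equally.

*The dissimilarities.* Pairs of axis or ring vertices receive their intended distance. A free vertex and an axis vertex receive the distance from the intended location of the latter to $\mathcal C$.

Give each inner grid edge weight $L^{-12}/N$, and each boundary edge weight $L^{-11}/N$. For every remaining pair $vv'$, let $K_{vv'}$ be the total weight of the grid edges joining it. Put $d_{vv'}=\sqrt{2m_vm_{v'}/K_{vv'}}$ if $K_{vv'}>0$, and $d_{vv'}=2$ otherwise. In the first case, the contribution of the unordered pair to the cost lies between
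$$\tfrac12K_{vv'}|x_v-x_{v'}|^2-2m_vm_{v'}\qquad\text{and}\qquad K_{vv'}|x_v-x_{v'}|^2+2m_vm_{v'} .\tag{16}$$
Each remaining pair joins a free vertex to a free or ring vertex. So the sum of $2m_vm_{v'}$ over these pairs is at most $2L^{-12}$.

*Completeness.* Take an assignment that satisfies a $1-\eta$ fraction of the equations. Place the axis and ring vertices as intended. Let the loop of variable $i$ wind $y_i\in\{0,1\}$ times around $\mathcal C$ at constant speed.

For a satisfied equation, let its own loop wind $-(y_i+y_j+y_l+b)/2$ times. The argument along its outer cycle then lifts to a real function with Lipschitz constant $O(1/L)$. Extend this function to the whole square with the same constant. This places the grid on $\mathcal C$ with $\mathcal E=O(1)$.

For an unsatisfied equation, keep its own loop at $o$. Interpolate the boundary values along $\mathcal C$, and extend them so that they are constant on rays from the center of the square. Place the center anywhere on $\mathcal C$. An edge at distance $r$ from the center then has length $O(1/(1+r))$, so $\mathcal E=O(\log L)$.

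By (16), the total cost is $O(L^{-12}(1+\eta\log L))=O(L^{-12})$.

*Soundness.* Suppose no assignment satisfies more than a $1/2+\eta$ fraction. We show that every embedding has cost $\Omega(L^{-12}\log L)$, and may assume that the cost is at most $L^{-12}\log L$. Then every distance among the axis and ring vertices has squared relative error at most $L^{-4}\log L$.

The intended locations of the axis vertices and of the ring vertices $\pm1,\pm\mathrm i$ affinely span $\mathbb R^k$. Their mutual distances determine them up to isometry, and any further point is determined by its distances to them. Moreover, $\mathcal C$ is exactly the set of points having the prescribed distances to the axis locations. By compactness, there is $\delta>0$ depending only on $k$ such that, for large $L$ and after an isometry:

- every ring vertex is within $0.01$ of its intended location;
- every free vertex whose distances to the axis vertices have relative errors at most $\delta$ is within $0.01$ of $\mathcal C$.

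Let $u_v\in\mathbb C$ be the projection of $x_v$ to the second factor. A vertex with $|u_v|<1/2$ must be free, and its pairs with the axis vertices cost $\Omega(m_v)$. Each position it occupies accounts for mass $\Omega(L^{-11}/N)$. So only an $O(L^{-1}\log L)$ fraction of the grids contain such a vertex.

Choose the antisymmetric angles once for each pair of vertices, taking $\arg0=0$. The ring loop has winding number $1$. Assign to each variable the parity of the winding number of its loop. The outer cycle of every violated equation then has odd winding number. For large $L$, at least $0.3N$ grids therefore satisfy the hypotheses of Lemma 6.

The grid edges between two ring vertices are not covered by (16). They have length $O(1/L)$ and contribute only $O(1)$ to each energy. Thus (16) and Lemma 6 bound the cost from below by
$$L^{-12}\big(\Omega(\log L)-O(1)\big)=\Omega(L^{-12}\log L).$$

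*Removing the masses.* All masses are multiples of $1/n$, where $n=(k-1)N(L+1)^2L^9$. Replace each vertex $v$ by $nm_v$ numbered copies. Copies of different vertices inherit their dissimilarity. Copies $i$ and $j$ of the same vertex receive $|i-j|\tau$, where $\tau=L^{-6}d_{\min}/n$ and $d_{\min}$ is the least dissimilarity above.

For completeness, place copy $i$ at $x_v+i\tau e_1$, with $e_1$ the first basis vector. Pairs within a vertex cost nothing, and all other ratios change by at most $L^{-6}$. For soundness, choose an independent uniform copy of each vertex. The expected weighted cost of this choice is at most the cost of the given embedding.

Finally, round the dissimilarities to rationals with relative error $L^{-7}$, which changes $\sqrt{\mathrm{OPT}}$ by $O(L^{-7})$, and rescale them to have minimum $1$. The aspect ratio is $n^{O(1)}$. Choosing $L$ to be a suitable power of two of order $\gamma^{-1/12}$ completes the proof. ∎

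Suppose that, for some nondecreasing function $f$ and every fixed $\epsilon$, a randomized algorithm achieves cost $f(\mathrm{OPT})+\epsilon$ in time polynomial in $n$ and $\Delta$. Theorem 3 shows that $f(\gamma)\ge c\gamma\log(1/\gamma)$ for all small $\gamma$, unless NP $\subseteq$ BPP. This matches Theorem 2.

## 5 Conclusion

We have determined, up to a constant factor, the approximability of Kamada–Kawai scaling with general dissimilarities in every fixed dimension $k\ge2$. The loss is logarithmic in $1/\mathrm{OPT}$, and it becomes constant when one extra dimension is allowed. Two limits of these results should be noted. The running time is polynomial in $\Delta$ rather than in $\log\Delta$. Also, the hard instances violate the triangle inequality, so the lower bound makes no claim about metric inputs.

## Appendix

Write $z(\mu,\rho)$ for the point constructed before Lemma 3. It is defined whenever $\Pr[|X-X'|\le\rho]\ge0.8$.

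**Lemma 7.** $|z(\mu,\rho)-z(\tilde\mu,\tilde\rho)|\lesssim W(\mu,\tilde\mu)+|\rho-\tilde\rho|$.

*Proof.* Call the right side $\delta$, and assume $\rho\ge\tilde\rho$. Let $(X,\tilde X)$ be an optimal coupling. With probability at least $0.6$, both $X\in B(q,\rho)$ and $\tilde X\in B(\tilde q,\tilde\rho)$. Hence $|q-\tilde q|\le2\rho+2\delta$. The two outputs lie within $6\rho$ of $q$ and $\tilde q$ respectively, so the lemma holds if $\delta\ge\rho/2$.

Otherwise $\tilde\rho>\rho/2>0$. Take $q$ as the origin, so that both weight functions vanish outside $B(0,9\rho)$. Write $w=w(X)$ and $\tilde w=\tilde w(\tilde X)$. Since $\varphi$ is $1$-Lipschitz and constant on $[5,\infty)$,
$$|w-\tilde w|\lesssim\big(|X-\tilde X|+\delta\big)/\rho .$$
Considering the cases $w>0$ and $w=0$ separately, we also have
$$|wX-\tilde w\tilde X|\le9\rho\,|w-\tilde w|+|X-\tilde X| .$$
Thus $\|w-\tilde w\|_{L^2}\lesssim\delta/\rho$ and $\|wX-\tilde w\tilde X\|_{L^2}\lesssim\delta$. Now
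$$m=\frac{\mathbb E[w\cdot wX]}{\|w\|_{L^2}^2},\qquad\sigma=\frac{\|wX-wm\|_{L^2}}{\|w\|_{L^2}},$$
where $1/4\le\|w\|_{L^2}\le1/2$ and $\|wX\|_{L^2}\lesssim\rho$. The same holds with tildes. These formulas give first $|m-\tilde m|\lesssim\delta$, and then $|\sigma-\tilde\sigma|\lesssim\delta$. ∎

## References

- Anderson, P.; Bakshi, A.; and Hopkins, S. B. 2026. Additive approximation schemes for low-dimensional embeddings. In *SODA*. arXiv:2509.09652.
- Arora, S.; Karger, D.; and Karpinski, M. 1999. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58.
- Bakshi, A.; Cohen-Addad, V.; Hopkins, S. B.; Jayaram, R.; and Lattanzi, S. 2023. Metric embeddings beyond bi-Lipschitz distortion via Sherali-Adams. arXiv:2311.17840, revised 2025.
- Bartal, Y.; Fandina, N.; and Neiman, O. 2019. Dimensionality reduction: theoretical perspective on practical measures. In *NeurIPS*.
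- Bethuel, F.; Brezis, H.; and Hélein, F. 1994. *Ginzburg–Landau Vortices*. Birkhäuser.
- Chekuri, C.; Khanna, S.; Naor, J.; and Zosin, L. 2005. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM J. Discrete Math.* 18.
- Demaine, E.; Hesterberg, A.; Koehler, F.; Lynch, J.; and Urschel, J. 2021. Multidimensional scaling: approximation and complexity. In *ICML*. arXiv:2109.11505.
- Hardt, R., and Lin, F.-H. 1987. Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.* 40.
- Håstad, J. 2001. Some optimal inapproximability results. *J. ACM* 48.
- Jerrard, R. L. 1999. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Math. Anal.* 30.
- Kamada, T., and Kawai, S. 1989. An algorithm for drawing general undirected graphs. *Inform. Process. Lett.* 31.
- Kirszbraun, M. D. 1934. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22.
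- Krokhin, A., and Opršal, J. 2019. The complexity of 3-colouring $H$-colourable graphs. In *FOCS*.
- Kruskal, J. B. 1964. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika* 29.
- Sandier, E. 1998. Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.* 152.
- Vapnik, V. N., and Chervonenkis, A. Y. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.
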